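# Identifying Overlapping Communities without Pure Nodes: A Proof from One Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed memberships in a network can be recovered by enclosing the columns of a graph moment in a simplex of minimum volume. The theorem behind this approach, the main result in Huang & Fu (2019), says that the minimizer is the ground truth whenever the memberships are sufficiently scattered. Its standard proof translates the hypothesis into dual cones, bounds a determinant by Hadamard's inequality, and then bounds the resulting product. We give a shorter proof that needs neither duality nor Hadamard's inequality. To each competing simplex we attach a nonnegative matrix. If the competitor is no larger than the true simplex, this matrix has trace zero, which identifies the competitor. The proof uses one completed square, one singular value decomposition, and one application of the arithmetic-geometric mean inequality.

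## 1. Introduction

Many latent variable models describe each observation as a convex combination of a few unknown vectors. Overlapping communities, topics in documents, and materials in hyperspectral images are all modeled this way. The weights are meaningful only if the data determine them, so identifiability is the first question to settle.

### 1.1. MMSB and volume minimization

In the mixed-membership stochastic blockmodel (MMSB) with $k\ge2$ communities (Airoldi et al., 2008), each node has a membership vector in
$$\Delta=\{x\in\mathbb R^k: x\ge0,\ \mathbf 1^\top x=1\}.$$
By counting 2-stars, Huang & Fu (2019) obtain a moment $Y=\Xi^\natural M^\natural$. The columns of $M^\natural\in\mathbb R^{k\times n}$ (their $M_2^\natural$) are the memberships of interest, and $\Xi^\natural\in\mathbb R^{(k-1)\times k}$ is unknown. Appending a row of ones to $Y$ and to $\Xi^\natural$ gives $\widetilde Y=\widetilde\Xi^\natural M^\natural$. The smallest simplex enclosing the columns of $Y$ is then found from their Problem (8):
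$$
\begin{aligned}
\underset{\widetilde\Xi\in\mathbb R^{k\times k},\ M\in\mathbb R^{k\times n}}{\text{minimize}}\quad&|\det\widetilde\Xi|\\
\text{subject to}\quad&\widetilde Y=\widetilde\Xi M,\quad M\ge0,\quad e_k^\top\widetilde\Xi=\mathbf 1^\top .
\end{aligned}\tag{1}
$$
Throughout, inequalities between vectors or matrices are entrywise, $e_j$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean norm.

### 1.2. Dual cone and ellipsoid methods

The sufficiently scattered condition is due to Huang et al. (2014). Fu et al. (2015) and Lin et al. (2015) proved independently, with slightly different forms of it, that volume minimization recovers the ground truth. Theorem 1 of Huang & Fu (2019) is this result for Problem (1).

The simplest earlier proof we know is the dual cone argument originating with Fu et al. (2015); see also Gillis (2020, Chapter 4) and, for a different normalization, Fu et al. (2018). One writes a feasible $M$ as $AM^\natural$ and replaces convex hulls by cones. The dual of $\{x:\mathbf 1^\top x\ge\sqrt{k-1}\,\|x\|\}$ is $\{a:\mathbf 1^\top a\ge\|a\|\}$, and it contains the rows $a_i$ of $A$ because duality reverses inclusions. Hadamard's inequality and the arithmetic-geometric mean (AM-GM) inequality then give
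$$
|\det A|\le\prod_i\|a_i\|\le\prod_i\mathbf 1^\top a_i\le\Big(\frac1k\sum_i\mathbf 1^\top a_i\Big)^k=1.\tag{2}
$$
The equality case is settled by a condition on the boundary of the dual cone. Matching that condition with the geometric hypothesis of the theorem takes a further argument, which Huang & Fu (2019) and Barbarino et al. (2025) place in supplementary material or an appendix.

Other work relates the condition to maximum-volume inscribed ellipsoids (Lin et al., 2018; Tatli & Erdogan, 2021). Abdolali et al. (2024) analyze a different criterion by passing to polar sets and bounding a Gram determinant by its trace.

### 1.3. This paper

We prove the theorem directly from its geometric hypothesis, for every $k\ge2$. The key observation is that, for **every** orthogonal matrix $Q$, the columns of $\mathbf 1\mathbf 1^\top-Q$ are positive multiples of points in the ball inscribed in $\Delta$. Hence $A(\mathbf 1\mathbf 1^\top-Q)\ge0$. We choose $Q$ to make $AQ$ positive definite and take the trace.

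Several ingredients are borrowed. The change of basis $A$ is that of Fu et al. (2015). The case $Q=I$ of the observation is known, and serves as a necessary test for sufficient scattering (Gillis, 2020; Gillis & Luce, 2024). Testing each supporting hyperplane at one point, summing to get a trace, and applying AM-GM is a classical device from the theory of John's ellipsoid (Ball, 1992). Our contribution is the test matrix $\mathbf 1\mathbf 1^\top-Q$ and the short proof it gives. No result from these works is assumed.

## 2. A Simple Source of Points in the Inscribed Ball

Let $\mathcal H=\{x\in\mathbb R^k:\mathbf 1^\top x=1\}$ and
$$\mathcal D=\Big\{x\in\mathcal H:\|x\|^2\le\frac1{k-1}\Big\}.$$
This is a ball of positive radius in $\mathcal H$, centered at $\mathbf 1/k$, so it spans $\mathbb R^k$. We write $\operatorname{conv}(M)$ for the convex hull of the columns of $M$, and $\operatorname{bd}$ for the boundary relative to $\mathcal H$.

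**Definition 1** (sufficiently scattered; Huang & Fu, 2019)**.** A matrix $M$ with columns in $\Delta$ is *sufficiently scattered* if

(i) $\mathcal D\subseteq\operatorname{conv}(M)$, and

(ii) $\operatorname{bd}\operatorname{conv}(M)\cap\operatorname{bd}\mathcal D=\{(\mathbf 1-e_j)/(k-1):j=1,\dots,k\}$.

Huang & Fu print the factor in (ii) as $1/k$. This is a misprint, since the resulting points would not lie in $\mathcal H$.

The points in (ii) are obtained by normalizing $\mathbf 1-e_j$. Any other unit vector can take the place of $e_j$.

**Lemma 1.** *Let $\|q\|=1$ and $t=\mathbf 1^\top(\mathbf 1-q)$. Then $t>0$ and $(\mathbf 1-q)/t\in\mathcal D$. If $t=k-1$, this point lies on $\operatorname{bd}\mathcal D$.*

*Proof.* We have $t\ge k-\sqrt k>0$ and $\|\mathbf 1-q\|^2=2t-(k-1)$. Therefore
$$
\Big\|\frac{\mathbf 1-q}{t}\Big\|^2=\frac2t-\frac{k-1}{t^2}=\frac1{k-1}-(k-1)\Big(\frac1t-\frac1{k-1}\Big)^2.\qquad\blacksquare
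$$

## 3. Identifiability from One Trace

### 3.1. Geometric interpretation

In membership coordinates the true simplex is $\Delta$, and a competitor is $\{x\in\mathcal H:Ax\ge0\}$, with one facet for each row of $A$. The $i$-th facet of $\Delta$ touches $\mathcal D$ in the direction $\mathbf 1-e_i$. For the competitor, we rotate $e_1,\dots,e_k$ to a basis $q_1,\dots,q_k$ aligned with $A$, and test the $i$-th facet in the direction $\mathbf 1-q_i$. The $k$ slacks are nonnegative, and a small volume forces their sum to vanish. So each facet touches $\mathcal D$ at its test point, and (ii) says where that can happen.

### 3.2. Identifiability

**Theorem 1** (Fu et al., 2015; Lin et al., 2015; as stated by Huang & Fu, 2019)**.** *Let $Y=\Xi^\natural M^\natural$, with $\operatorname{rank}\widetilde\Xi^\natural=k$ and $M^\natural$ sufficiently scattered. Every optimal solution $(\widetilde\Xi,M)$ of (1) satisfies*
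$$M^\natural=\Pi M,\qquad\widetilde\Xi^\natural=\widetilde\Xi\,\Pi^\top$$
*for some permutation matrix $\Pi$.*

*Proof.* The ground truth is feasible, so it suffices to consider a feasible pair with $|\det\widetilde\Xi|\le|\det\widetilde\Xi^\natural|$.

*Change of basis.* By (i), $M^\natural$ has rank $k$. So does $\widetilde\Xi M=\widetilde\Xi^\natural M^\natural$, and hence $\widetilde\Xi$ is invertible. The matrix $A=\widetilde\Xi^{-1}\widetilde\Xi^\natural$ satisfies
$$
AM^\natural=M\ge0,\qquad\mathbf 1^\top A=\mathbf 1^\top,\qquad|\det A|\ge1,\tag{3}
$$
where the middle identity is the last row of $\widetilde\Xi A=\widetilde\Xi^\natural$. In particular, $Ax\ge0$ on $\operatorname{conv}(M^\natural)\supseteq\mathcal D$.

*The trace.* Take a singular value decomposition $A=U\Sigma V^\top$ and put $Q=VU^\top$. Then $Q$ is orthogonal, and $S=AQ=U\Sigma U^\top$ is symmetric positive definite with $\det S\ge1$. The columns $q_i$ of $Q$ are unit vectors, so Lemma 1 gives
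$$N:=A(\mathbf 1\mathbf 1^\top-Q)\ge0.$$
Since $\operatorname{tr}(A\mathbf 1\mathbf 1^\top)=\mathbf 1^\top A\mathbf 1=k$, AM-GM for the eigenvalues of $S$ yields
$$
\boxed{\,0\le\operatorname{tr}N=k-\operatorname{tr}S\le k-k(\det S)^{1/k}\le0.\,}\tag{4}
$$
Equality holds throughout, so all eigenvalues of $S$ equal $1$ and the diagonal of $N$ vanishes. Thus $S=I$, and
$$
A=Q^\top,\qquad q_i^\top(\mathbf 1-q_i)=0\quad(i=1,\dots,k).\tag{5}
$$

*The contact points.* By (5), $\mathbf 1^\top q_i=1$, so Lemma 1 puts $x_i=(\mathbf 1-q_i)/(k-1)$ on $\operatorname{bd}\mathcal D$. The function $x\mapsto q_i^\top x=(Ax)_i$ is nonnegative on $\operatorname{conv}(M^\natural)$, zero at $x_i$, and positive at $\mathbf 1/k$. Hence $x_i$ also lies on $\operatorname{bd}\operatorname{conv}(M^\natural)$. By (ii), $q_i$ is a coordinate vector. The orthogonal matrix $Q$ is therefore a permutation matrix, and $\Pi=Q$ satisfies both identities. $\blacksquare$

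The proof applies to every feasible pair at least as good as the ground truth. It therefore also shows that the ground truth attains the minimum in (1).

## 4. Comparison with the Dual Cone Proof

Both proofs begin with (3). After that they differ in three ways.

1. **The hypothesis is used as stated.** We compute no dual cone and prove no equivalence between forms of the condition. Lemma 1 takes the place of both steps, and it only asks for the norm of an explicit vector.
2. **One determinant estimate replaces two.** The chain (2) needs Hadamard's inequality for the rows and then AM-GM for their sums. The constraint $\mathbf 1^\top A=\mathbf 1^\top$ is additive, so it enters a trace directly, and (4) needs AM-GM alone. The only tool we use that (2) does not is the singular value decomposition.
3. **The equality case supplies the contact points.** The $k$ points that prove the volume bound are the same points to which (ii) is applied.

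The shorter proof loses no generality. The supplementary material checks that it also covers tall mixing matrices and the forms of the condition used by Huang et al. (2014), Fu et al. (2015), and Lin et al. (2015).

## 5. Conclusion

Identifiability of sufficiently scattered memberships follows from the nonnegativity of one matrix, $A(\mathbf 1\mathbf 1^\top-Q)$. Its trace shows that no enclosing simplex is smaller than the true one. Its diagonal shows that any enclosing simplex of equal volume is the true one, with the communities relabeled.

## References

Abdolali, M., Barbarino, G., and Gillis, N. Dual simplex volume maximization for simplex-structured matrix factorization. arXiv:2403.20197, 2024.

Airoldi, E. M., Blei, D. M., Fienberg, S. E., and Xing, E. P. Mixed membership stochastic blockmodels. *Journal of Machine Learning Research*, 9:1981–2014, 2008.

Ball, K. Ellipsoids of maximal volume in convex bodies. *Geometriae Dedicata*, 41:241–250, 1992.

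Barbarino, G., Gillis, N., and Saha, S. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

Fu, X., Ma, W.-K., Huang, K., and Sidiropoulos, N. D. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. *IEEE Transactions on Signal Processing*, 63(9), 2015.

Fu, X., Huang, K., and Sidiropoulos, N. D. On identifiability of nonnegative matrix factorization. *IEEE Signal Processing Letters*, 25(3), 2018.

Gillis, N. *Nonnegative Matrix Factorization*. SIAM, 2020.

Gillis, N. and Luce, R. Checking the sufficiently scattered condition using a global non-convex optimization software. arXiv:2402.06019, 2024.

Huang, K. and Fu, X. Detecting overlapping and correlated communities without pure nodes: Identifiability and algorithm. In *International Conference on Machine Learning*, PMLR 97, 2019.

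Huang, K., Sidiropoulos, N. D., and Swami, A. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. *IEEE Transactions on Signal Processing*, 62(1):211–224, 2014.

Lin, C.-H., Ma, W.-K., Li, W.-C., Chi, C.-Y., and Ambikapathi, A. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. *IEEE Transactions on Geoscience and Remote Sensing*, 53(10):5530–5546, 2015.

Lin, C.-H., Wu, R., Ma, W.-K., Chi, C.-Y., and Wang, Y. Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization. *SIAM Journal on Imaging Sciences*, 11(2), 2018.

Tatli, G. and Erdogan, A. T. Polytopic matrix factorization: Determinant maximization based criterion and identifiability. *IEEE Transactions on Signal Processing*, 69, 2021.

## Supplementary Material: Other Forms of the Theorem

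Nothing in this section is needed for Theorem 1.

**Tall mixing matrices.** Let $Y=W^\natural M^\natural$, where $W^\natural$ has full column rank $k$. Minimize $\det(W^\top W)$ subject to $Y=WM$, with the columns of $M$ in $\Delta$. Since $Y$ has rank $k$, every feasible $M$ has the same row space as $M^\natural$. So $M=AM^\natural$ with $A$ invertible. Canceling $M^\natural$ in $WAM^\natural=W^\natural M^\natural$ and in $\mathbf 1^\top AM^\natural=\mathbf 1^\top M^\natural$ gives $WA=W^\natural$ and $\mathbf 1^\top A=\mathbf 1^\top$. At an optimum,
$$(\det A)^2=\frac{\det(W^{\natural\top}W^\natural)}{\det(W^\top W)}\ge1.$$
Thus (3) holds, and the rest of the proof is unchanged.

**The conic conditions.** The derivation of (5) uses only (i). Under either of the following replacements for (ii), the proof ends there.

- Fu et al. (2015) assume that an orthogonal matrix whose conic hull contains the columns of $M^\natural$ must be a permutation matrix. By (3) and (5), $M^\natural=QM$ with $M\ge0$, so this applies to $Q$.
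- Huang et al. (2014) assume that any $q$ with $q^\top M^\natural\ge0$ and $\mathbf 1^\top q=\|q\|$ is a nonnegative multiple of a coordinate vector. By (3) and (5), this applies to every $q_i$.

**The purity condition.** Lin et al. (2015) assume, for $k\ge3$, that $\operatorname{conv}(M^\natural)$ contains $\mathcal R=\{x\in\Delta:\|x\|\le r\}$ for some $r>1/\sqrt{k-1}$. If $x\in\mathcal H$ has $j$-th coordinate at most $0$, its other $k-1$ coordinates sum to at least $1$. Cauchy–Schwarz then gives $\|x\|^2\ge1/(k-1)$, with equality only at $x=(\mathbf 1-e_j)/(k-1)$. Hence $\mathcal D\subseteq\mathcal R$, and every point of $\mathcal D$ other than these $k$ is in the relative interior of $\mathcal R$. These $k$ points lie on $\operatorname{bd}\Delta$, and so on $\operatorname{bd}\operatorname{conv}(M^\natural)$. Thus $M^\natural$ satisfies Definition 1.
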